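# The Schatten 1-norm neighbourhood beyond radius one: doubly logarithmic recentring for semi-definite programming

Claude

*Autonomous unpublished manuscript*

The Schatten 1-norm neighbourhood $\mathcal N_1(\tau,\beta)$ was introduced for radii $\beta<1$. For $\beta\ge1$ it admits points at which $\delta=\lambda_{\min}(XS)/\mu$ is arbitrarily small, and the iteration bounds we know of for such starting points grow linearly in $\log\delta^{-1}$. We show that, for fixed $\tau$ and $\beta$, it suffices to take $\log_2\log_2(4/\delta)+\mathcal O(\sqrt n\log(2/\varepsilon))$ Nesterov–Todd (NT) steps. The first steps use an auxiliary problem of order less than $2\beta$, which is a scalar quadratic equation when $\beta=1$. We also prove lower bounds at $\beta=1$ for a class of centring steps that contains the classical and Ai–Zhang directions, with or without a second-order corrector. For NT steps in this class that stop a fixed fraction short of the boundary, the doubly logarithmic term is necessary, including its leading constant. Helmberg–Kojima–Monteiro (HKM) steps in this class can need $\Omega(\log\delta^{-1}/\log\log\delta^{-1})$ iterations.

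**Keywords:** semi-definite programming; Schatten 1-norm; wide neighbourhood; recentring; complexity bound

**AMS Subject Classifications:** 90C22; 90C51

## 1. Introduction

Primal–dual interior-point methods for semi-definite programming (SDP) are usually analysed in a neighbourhood of the central path. The most widely used search directions are the NT direction [12] and the HKM directions [6,8,10]. Ai and Zhang [1] obtained the short-step iteration bound in a wide neighbourhood, and Li and Terlaky [9] carried their method over to SDP. Later, Yang, Liu and Zhang [16] measured the violation of centrality in the Schatten 1-norm. For a second-order Mehrotra-type algorithm in the resulting neighbourhood $\mathcal N_1(\tau,\beta)$, with $\beta\le1/2$, they gave the bounds $\mathcal O(\sqrt n\log\varepsilon^{-1})$ for NT and $\mathcal O(n\log\varepsilon^{-1})$ for HKM. In these works, as in the recent paper [15], the smallest eigenvalue of $XS$ is at least a fixed fraction of the mean eigenvalue $\mu$.

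The 1-norm gives the radius $\beta$ a simple meaning. An almost vanishing eigenvalue of $XS$ uses up one unit of it, so $\beta$ counts how many such eigenvalues are allowed. This suggests the question studied here: what happens when $\beta\ge1$, so that a few eigenvalues may be arbitrarily small?

Several methods accept any strictly feasible starting point, including potential reduction [12] and target following [2,4,7]. Write $\delta=\lambda_{\min}(XS)/\mu$. Chua's method [2] recentres an SDP in $\mathcal O(\sqrt n\log\delta^{-1})$ iterations. The potential reduction bound contains the initial potential $\sum_i\log(\mu/\lambda_i)\ge\log\delta^{-1}-1$. We know of no bound for SDP that is sublinear in $\log\delta^{-1}$, even for one small eigenvalue.

The idea closest to ours comes from cutting plane methods. Goffin and Vial [5] and Oskoorouchi and Goffin [13] restore centrality after adding central cuts by solving a small log-determinant problem. There the cuts form a separate diagonal block. In our setting the small eigenvalues are coupled to the others through an off-diagonal block, and this coupling determines the complexity.

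We prove three results.

1. If at most $k$ eigenvalues lie below $\tau\mu$, then
$$\log_2\log_2(4/\delta)+\mathcal O\big(\sqrt k\log(k+1)+\sqrt{n/\tau}\,\log(2/\varepsilon)\big)$$
NT steps reduce the gap by the factor $\varepsilon$ (Theorem 5.4). The auxiliary $k\times k$ problems cost $\mathcal O(k^{6.5}\log(4/\delta))$ operations in total, independently of the size of the SDP.

2. If $k=1$, the usual NT centring directions, with suitable step sizes, raise the small eigenvalue to within a polynomial factor of $\tau\mu$ in $\lceil\log_2\log_2(4/\delta)\rceil$ steps (Theorem 5.6). For the centring steps of Definition 4.1 that stop a fixed fraction short of the boundary, this count is optimal up to a factor $1+o(1)$ (Theorem 6.1).

3. HKM centring steps can need exponentially more iterations, namely $\Omega(\log\delta^{-1}/\log\log\delta^{-1})$ (Theorem 6.1).

Sections 2 and 3 collect facts about the 1-norm and the neighbourhood. Section 4 states the algorithm, Section 5 analyses it, and Section 6 proves the lower bounds. Some conclusions follow in Section 7.

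### 1.1 *Notations*

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | real symmetric matrices of order $n$, with $U\bullet V=\mathrm{Tr}(UV)$ |
| $M^+$ | positive part of a number or a symmetric matrix |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_1$ | Euclidean or spectral norm, Frobenius norm, Schatten 1-norm |
| $\mathcal F^0$ | strictly feasible primal–dual pairs $(X,S)$ |
| $\lambda_1\le\dots\le\lambda_n$ | eigenvalues of $XS$, with mean $\mu=X\bullet S/n$ |
| $X',S',\lambda_i',\mu'$ | the same quantities after one step |

## 2. Some properties of the Schatten 1-norm

We use the standard fact that $\lambda_i(XS)$ does not decrease when $X\succ0$ and $S\succ0$ increase in the semi-definite order. The following estimate is a variant of Lemmas 2.1 and 2.3 of [16].

**LEMMA 2.1** *Let $T,Q\in\mathcal S^n$ with $T\pm Q\succ0$, and let $\lambda_i'$ be the eigenvalues of $(T+Q)(T-Q)$. Then, for every $\ell>0$,*
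$$\sum_i\lambda_i'=\mathrm{Tr}(T^2)-\|Q\|_F^2,\qquad \sum_i(\ell-\lambda_i')^+\le\|(\ell I-T^2)^+\|_1+\|Q\|_F^2 .$$

*Proof* The eigenvalues are real, so some orthonormal basis $q_1,\dots,q_n$ makes the product triangular. Since $QT-TQ$ is skew-symmetric, $\lambda_i'=q_i^{\mathrm T}(T^2-Q^2)q_i$. Hence $(\ell-\lambda_i')^+\le q_i^{\mathrm T}[(\ell I-T^2)^++Q^2]q_i$. Summing over $i$ gives both claims. ■

## 3. 1-Norm neighbourhood of large radius

For $\ell>0$, put
$$\Phi_\ell=\|(I-\ell^{-1}X^{1/2}SX^{1/2})^+\|_1=\sum_i(1-\lambda_i/\ell)^+,\qquad \Sigma_\ell=\sum_i\max\{\lambda_i,\ell\}=n\mu+\ell\,\Phi_\ell .$$
Both are nondecreasing in $\ell$. The neighbourhood of [16] is
$$\mathcal N_1(\tau,\beta)=\{(X,S)\in\mathcal F^0:\Phi_{\tau\mu}\le\beta\}.$$
We allow all $\tau\in(0,1]$ and $\beta>0$.

**PROPOSITION 3.1**

(i) *If $\beta<1$, then $\lambda_1\ge(1-\beta)\tau\mu$ on $\mathcal N_1(\tau,\beta)$.*

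(ii) *If $\lambda_{k+1}\ge\ell$, then $\Phi_\ell\le k$, however small $\lambda_1,\dots,\lambda_k$ are.*

(iii) *If $\Phi_\ell\le\beta$, then fewer than $2\beta$ eigenvalues lie below $\ell/2$.*

*Proof* Every term of $\Phi_\ell$ lies in $[0,1)$. It vanishes if $\lambda_i\ge\ell$ and exceeds $1/2$ if $\lambda_i<\ell/2$. This gives (ii) and (iii). Part (i) follows from $1-\lambda_1/(\tau\mu)\le\beta$. ■

## 4. SDP problem and algorithm

### 4.1 *SDP problem and search directions*

The primal and dual problems are
$$\min\{C\bullet X: A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^{\mathrm T}y:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$
The $A_i$ are linearly independent, so we omit $y$. Let $\mathcal L=\{U\in\mathcal S^n:A_i\bullet U=0\text{ for all }i\}$. With Zhang's symmetrization $H_P(M)=\frac12[PMP^{-1}+(PMP^{-1})^{\mathrm T}]$ [17], the Newton system is
$$(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp,\qquad H_P(\Delta XS+X\Delta S)=H_P(R_c).\tag{1}$$
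The NT scaling is the matrix $P\succ0$ with $P^2XP^2=S$. The two HKM scalings are $P=S^{1/2}$ and $P=X^{-1/2}$.

For NT steps we work in scaled variables. Choose $\Theta$ with
$$\Theta X\Theta^{\mathrm T}=\Theta^{-\mathrm T}S\Theta^{-1}=V=\mathrm{diag}(v_1,\dots,v_n),\qquad v_i=\sqrt{\lambda_i},$$
and let $\Pi$ be the orthogonal projection onto $\Theta\mathcal L\Theta^{\mathrm T}$. The *NT step with right-hand side* $R\in\mathcal S^n$ is
$$X'=V+\Pi R,\qquad S'=V+R-\Pi R.\tag{2}$$
If $R_c=f(XS)$ for a scalar function $f$, then (1) gives (2) with $R=V^{-1}f(V^2)$.

**DEFINITION 4.1** A right-hand side $R_c=f(XS)$ is *centring* if $f(\lambda_1)>0$ and $|f(\lambda_i)|\le n^2f(\lambda_1)$ for all $i$. The step size is absorbed in $f$, and $f$ may change at every iteration. Let $(\Delta X^a,\Delta S^a)$ solve (1) for such an $R_c$.

- A *first-order centring step* adds $(\Delta X^a,\Delta S^a)$ and must end in $\mathcal F^0$.
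- A *second-order centring step* also adds the solution $(\Delta X^c,\Delta S^c)$ for $R_c=-\Delta X^a\Delta S^a$. As in [16], the arc $(X,S)+\alpha(\Delta X^a,\Delta S^a)+\alpha^2(\Delta X^c,\Delta S^c)$, $0\le\alpha\le1$, must lie in $\mathcal F^0$.

Suppose that $\lambda_1\le\mu/n$ and $2/n\le\tau\le1$. Then all positive multiples of the classical choice $f(\lambda)=\tau\mu-\lambda$ are centring. The same holds for the Ai–Zhang-type choice $f(\lambda)=\sqrt n(\tau\mu-\lambda)^+-(\lambda-\tau\mu)^+$ of [16].

### 4.2 *The auxiliary problem*

Fix $1\le k<n$. For $Z\in\mathcal S^k$, let $\mathcal MZ$ be the leading $k\times k$ block of $\Pi\,\mathrm{diag}(Z,0)$. The operator $\mathcal M$ is self-adjoint, with eigenvalues in $[0,1]$. Computing it takes $k(k+1)/2$ solves with a single factorization of the Newton matrix.

**LEMMA 4.2** *Let $v>0$ and $t>v^2$. There is $Z\succ0$ such that $A=vI+\mathcal MZ$ and $B=vI+Z-\mathcal MZ$ are positive definite and $AB=tI$. Moreover,*
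$$(A-vI)\bullet(B-vI)\le kt,\qquad \mathrm{Tr}\,Z\le\frac{kt}{v},\qquad A,B\succeq\frac v{2k}I .\tag{3}$$

*Proof* Let $\mathcal M^\dagger$ be the pseudo-inverse. On the range of $\mathcal M$, minimize
$$v\,\mathrm{Tr}\,U+\tfrac12U\bullet(\mathcal M^\dagger U-U)-t\log\det(vI+U).\tag{4}$$
The quadratic term is nonnegative, so this function is strictly convex and coercive on its domain. Let $U$ be the minimizer and $A=vI+U$. By optimality,
$$Y=tA^{-1}-vI-\mathcal M^\dagger U+U\in\ker\mathcal M .$$
Then $Z=\mathcal M^\dagger U+Y$ satisfies $\mathcal MZ=U$ and $B=tA^{-1}$. Therefore
$$Z=A+tA^{-1}-2vI\succeq2(\sqrt t-v)I\succ0 .$$
Since the eigenvalues of $\mathcal M$ lie in $[0,1]$,
$$0\le\mathcal MZ\bullet(Z-\mathcal MZ)=(A-vI)\bullet(B-vI)=k(t-v^2)-v\,\mathrm{Tr}\,Z .$$
This gives the first two bounds. It also gives $\mathrm{Tr}(A+B)\le2kt/v$, and the last bound follows from $AB=tI$. ■

The pair $(A,B)$ lies on the central path of a monotone complementarity problem in the sense of [8]. We use $vI$ in place of the leading block of $V$ so that this path passes through the known point $(vI,vI)$. For $k=1$, the number $Z$ is the positive root of $(v+\mathcal MZ)(v+Z-\mathcal MZ)=t$.

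### 4.3 *Algorithm*

For a diagonal matrix $T$, the *step towards* $T$ is (2) with $R=2(T-V)$. Such steps are known from target following [7] and from Darvay's square-root direction [3,14]. Maxima of diagonal matrices are taken entrywise, and $V$ always refers to the current iterate.

---

**Algorithm 1**

**Input:** $\tau\in(0,1]$, $\varepsilon\in(0,1)$, $1\le k<n$, and $(X^0,S^0)\in\mathcal F^0$ with $\lambda_{k+1}\ge\tau\mu^0$.

Set $\delta=\lambda_1/\mu^0$, $J=\lceil\log_2\log_2(4/\delta)\rceil$, $\eta=1/8$ and $\ell=\tau\mu^0$.

**Step 1.** (Square-root steps) For $j=1,\dots,J$, put $\eta_j=2^{j-J}\eta$ and $t=\eta_j^2v_1\sqrt\ell/(8k^2)$. If $t>v_1^2$, do the following.

- Compute the matrix $Z$ of Lemma 4.2 for $v=v_1$, with Frobenius error at most $\eta_jv_1/(4k)$.
- Take the NT step with $R=\mathrm{diag}(Z,0)$, and set $\ell:=(1-\eta_j)^2\ell$.

**Step 2.** (Lifting) Set $s=\min\{v_1,\sqrt{\ell/2}\}$. While $s^2<\ell/2$, set $s:=\min\{(1+1/\sqrt{32k})s,\sqrt{\ell/2}\}$ and step towards $\max\{V,sI\}$.

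**Step 3.** (Gap reduction) Set $\theta=\frac15\sqrt{\tau/(12n)}$. While $\mu>\varepsilon\mu^0$, step towards $(1-\theta)\max\{V,sI\}$ and set $s:=(1-\theta)s$.

---

## 5. Complexity analysis

### 5.1 *The square-root step*

The key lemma shows that one step replaces $\lambda_1/\ell$ by roughly its square root.

**LEMMA 5.1** *Let $\lambda_{k+1}\ge\ell$, $0<\eta\le1/8$ and $t=\eta^2v_1\sqrt\ell/(8k^2)>v_1^2$. Let $Z$ be given by Lemma 4.2 for $v=v_1$, and let*
$$R=\mathrm{diag}(Z,0)+R_1,\qquad\|R_1\|_F\le\eta v_1/(4k).$$
*Then the step (2) ends in $\mathcal F^0$, and*
$$\lambda_1'\ge(1-\eta)^2t,\qquad\lambda_{k+1}'\ge(1-\eta)^2\ell,\qquad\mu'\le(1+\eta)\mu .$$
*If $k=1$, then also $X'\succeq(1-\eta)X$.*

*Proof* By homogeneity, assume $\ell=1$. Then $v<1$ and $t<1$. Write $V=\mathrm{diag}(V_1,V_2)$ with $V_1\succeq vI_k$ and $V_2\succeq I$.

The projections of $\mathrm{diag}(Z,0)$ onto the scaled subspace and its orthogonal complement have the form
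$$\begin{pmatrix}A-vI&F\\F^{\mathrm T}&E\end{pmatrix},\qquad\begin{pmatrix}B-vI&-F\\-F^{\mathrm T}&-E\end{pmatrix}.$$
They are orthogonal, so (3) gives
$$2\|F\|_F^2+\|E\|_F^2=(A-vI)\bullet(B-vI)\le kt .$$

Put
$$\bar X=\mathrm{diag}(V_1-vI+A,\,V_2),\qquad \bar S=\mathrm{diag}(V_1-vI+B,\,V_2).$$
Their first blocks dominate $A$ and $B$, respectively, and hence dominate $vI/(2k)$. Therefore
$$\|\bar X^{-1/2}(X'-\bar X)\bar X^{-1/2}\|_F\le\Big(\frac{2k}v\,2\|F\|_F^2+\|E\|_F^2\Big)^{1/2}+\frac{2k}v\|R_1\|_F\le\Big(\frac{2k^2t}v\Big)^{1/2}+\frac\eta2=\eta .$$
Thus $X'\succeq(1-\eta)\bar X$, and likewise $S'\succeq(1-\eta)\bar S$.

The first block of $\bar X\bar S$ has all eigenvalues at least $t$, because $AB=tI$. The second block has all eigenvalues at least $1$. Monotonicity now gives the bounds on $\lambda_1'$ and $\lambda'_{k+1}$.

Next, $\|R\|_F\le kt/v+\eta/4\le\eta\le\eta\|V\|_F$. Hence
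$$n\mu'=\|V\|_F^2+V\bullet R\le(1+\eta)n\mu .$$
Finally, if $k=1$, then $A\ge v$ and so $\bar X\succeq V$. ■

The square root is caused by the block $F$. Its norm can be of order $\sqrt t$, and its square must be small compared with $v_1$. In linear programming this block is zero.

**LEMMA 5.2** *Run Step 1 with any $0<\eta\le1/8$ and initial level $\ell_0$, from a point with $\lambda_{k+1}\ge\ell_0$ and $\lambda_1\ge\delta\ell_0$, where $\delta\le1$. Allow perturbations as in Lemma 5.1. Then $\lambda_{k+1}\ge\ell\ge\ell_0/2$ and $\mu\le2\mu^0$ throughout. At the end,*
$$\lambda_1\ge2^{-11}\eta^4k^{-4}\ell .$$

*Proof* Since $\sum_j\eta_j\le1/4$, the first claims follow from Lemma 5.1.

Let $d_j$ be the value of $\lambda_1/\ell$ after pass $j$. Whether or not a step is taken in that pass,
$$d_j\ge\max\{d_{j-1},\ \eta_j^2\sqrt{d_{j-1}}/(8k^2)\}.\tag{5}$$
We have $\delta^{2^{-J}}\ge1/2$, $\sum_{i\ge0}2^{-i}=2$ and $\sum_{i\ge0}i2^{-i}=2$. Hence
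$$d_J\ge\delta^{2^{-J}}\prod_{i=0}^{J-1}\Big(\frac{4^{-i}\eta^2}{8k^2}\Big)^{2^{-i}}\ge\frac12\cdot\frac1{16}\cdot\frac{\eta^4}{64k^4}.\qquad■$$

### 5.2 *Target steps and the iteration bound*

**LEMMA 5.3** *Let $T$ be diagonal, with $T\succeq sI\succ0$ and $\|T-V\|_F\le s/2$. The step towards $T$ ends in $\mathcal F^0$. For every $\ell>0$, the new point satisfies*
$$\ell\,\Phi_\ell\le\|(\ell I-T^2)^+\|_1+\|T-V\|_F^2,\qquad\Sigma_\ell\le\mathrm{Tr}\max\{T^2,\ell I\}.$$
*In particular, it has $\Phi_{s^2}\le1/4$.*

*Proof* Put $Q=(X'-S')/2=(2\Pi-I)(T-V)$. Then $X'=T+Q$, $S'=T-Q$ and $\|Q\|_F=\|T-V\|_F$, so $X',S'\succ0$. The first inequality is Lemma 2.1. The second follows by adding the two relations of that lemma. ■

**THEOREM 5.4** *Algorithm 1 stops with $\mu\le\varepsilon\mu^0$ after at most*
$$\log_2\log_2(4/\delta)+\mathcal O\big(\sqrt k\log(k+1)+\sqrt{n/\tau}\,\log(2/\varepsilon)\big)$$
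*NT steps, each with one factorization of the Newton matrix. All iterates lie in $\mathcal N_1(\tau/12,k)$. Given the operators $\mathcal M$, the auxiliary problems need $\mathcal O(k^{6.5}\log(4/\delta))$ arithmetic operations in total.*

*Proof* By Lemma 5.2, Step 1 takes at most $J$ steps and ends with
$$\tau\mu^0/2\le\ell\le\tau\mu^0,\qquad\lambda_1\ge2^{-23}k^{-4}\ell,\qquad\Phi_\ell\le k,\qquad\Sigma_\ell\le3n\mu^0 .$$
In Steps 2 and 3 we maintain $\Phi_{s^2}\le1/4$. This holds at the start of Step 2, and it implies
$$\|(sI-V)^+\|_F\le\sum_i(s-v_i)^+\le s\,\Phi_{s^2}\le s/4 .\tag{6}$$

*Step 2.* Let $s'$ be the new level and $T=\max\{V,s'I\}$. As long as $\Phi_\ell\le k$, Proposition 3.1(iii) shows that at most $2k$ of the $v_i$ are below $s'$. By (6),
$$\|T-V\|_F\le s/4+(s'-s)\sqrt{2k}\le s'/2 ,$$
so Lemma 5.3 applies.

If $T_{ii}\ne v_i$, then $v_i<T_{ii}\le\sqrt\ell$ and $(T_{ii}-v_i)^2\le T_{ii}^2-v_i^2$. Hence Lemma 5.3 shows that neither $\Phi_\ell$ nor $\Sigma_\ell$ increases. Step 2 therefore ends after $\mathcal O(\sqrt k\log(k+1))$ steps.

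*Step 3.* Put $M=\sqrt{12n/\tau}$. Initially $s^2=\ell/2\ge\tau\mu^0/4$, so $\Sigma_{s^2}\le3n\mu^0\le M^2s^2$.

Suppose that $\Sigma_{s^2}\le M^2s^2$, and let $s'=(1-\theta)s$ and $T=(1-\theta)\max\{V,sI\}$. By (6),
$$\|T-V\|_F\le\theta\|V\|_F+s'/4\le s/5+s'/4\le s'/2 .$$
By Lemma 5.3, the new value of $\Sigma_{s'^2}$ is at most $\mathrm{Tr}(T^2)=(1-\theta)^2\Sigma_{s^2}$. Thus the invariant persists, and after $j$ steps $\mu\le3(1-\theta)^{2j}\mu^0$. This proves the iteration bound.

In Steps 1 and 2 we have $\Phi_\ell\le k$ and $\ell\ge\tau\mu/6$. In Step 3 we have $\Phi_{s^2}\le1/4$ and $s^2\ge\tau\mu/12$. So all iterates lie in $\mathcal N_1(\tau/12,k)$.

*Auxiliary cost.* Normalize $\ell=1$. The function (4) is a convex quadratic plus $t$ times a $k$-self-concordant barrier, and its minimizer for $t=v^2$ is $U=0$. Standard path following [11] finds $\tilde A$ with $(1-\epsilon_0)A\preceq\tilde A\preceq(1+\epsilon_0)A$ in
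$$\mathcal O\big(\sqrt k\log(t/v^2)+\log\log(1/\epsilon_0)\big)$$
Newton steps. Each costs $\mathcal O(k^6)$ operations.

The resulting error in $Z=A+tA^{-1}-2vI$ is at most $2\epsilon_0\mathrm{Tr}(A+B)\le\epsilon_0$. So $\epsilon_0=\eta_jv/(4k)$ suffices. Since $t>v^2\ge\delta$, this number is at least $\delta^{3/4}/2$.

By (5), the terms $\log(t/v^2)$ sum to at most $\log\delta^{-1}$. The remaining terms sum to $\mathcal O(J^2)=\mathcal O(\log(4/\delta))$. ■

**COROLLARY 5.5** *Let $\beta\ge1$ and $n\ge2$. From every point of $\mathcal N_1(\tau,\beta)$, the gap can be reduced by the factor $\varepsilon$ in*
$$\log_2\log_2(4/\delta)+\mathcal O\big(\sqrt\beta\log(\beta+1)+\sqrt{n/\tau}\,\log(2/\varepsilon)\big)$$
*NT steps, using auxiliary problems of order less than $2\beta$.*

*Proof* Use Proposition 3.1(iii) and $\lambda_n\ge\mu$. Apply Theorem 5.4 with $\tau/2$ in place of $\tau$ and with $k=\min\{\lceil2\beta\rceil-1,n-1\}$. ■

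### 5.3 *One small eigenvalue*

When $k=1$, no special right-hand side is needed.

**THEOREM 5.6** *Let $\lambda_2\ge\ell_0$ and $\lambda_1\ge\delta\ell_0$, with $\delta\le1$. Prescribe any centring right-hand side, up to a positive factor, at each point with $\lambda_1\le\mu/n$. With suitable step sizes, at most $\lceil\log_2\log_2(4/\delta)\rceil$ first-order NT centring steps reach a point with*
$$\lambda_1\ge(2n)^{-12}\ell_0,\qquad\lambda_2\ge\ell_0/2,\qquad\mu\le2\mu^0 .$$
*Every step satisfies $X'\succeq X/2$.*

*Proof* Follow Step 1 with $k=1$ and $\eta=n^{-3}$, and normalize the current level to $\ell=1$. A step is taken only if $t>v_1^2$. In that case $\lambda_1<n^{-12}\le\mu/n$, so a centring $f$ is prescribed.

Scale $f$ so that $f(\lambda_1)=v_1Z$. By (3), this number is at most $t$. Then $V^{-1}f(V^2)=\mathrm{diag}(Z,0)+R_1$, where
$$\|R_1\|_F\le n^{5/2}t=n^{5/2}\eta_j^2v_1/8\le\eta_jv_1/4 .$$
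Lemmas 5.1 and 5.2 now give the result. ■

## 6. Lower bounds

**THEOREM 6.1** *Let $N\ge2$, $n=2N+1$ and $0<\gamma<1$. In each case below there is an SDP of order $n$ with a strictly feasible starting point at which $XS$ has the eigenvalues $\rho_0,1,\dots,1$. This point lies in $\mathcal N_1(\tau,1)$ for every $\tau\le1$. Throughout the first $N$ centring steps, of first or second order,*
$$\lambda_1\le n^{-20}\qquad\text{and}\qquad\mu>\mu^0/2 .$$

(i) *The steps use one fixed HKM scaling, and $\log\rho_0^{-1}=\Theta(n\log n)$.*

(ii) *The steps use the NT scaling and satisfy $X'\succeq\gamma X$, and $\log_2\log_2\rho_0^{-1}=N+\mathcal O_\gamma(\log N)$.*

Here $\delta=\rho_0/\mu^0$ is within a factor $5/4$ of $\rho_0$. Thus $N=\Theta(\log\delta^{-1}/\log\log\delta^{-1})$ in case (i), and $N=(1-o(1))\log_2\log_2\delta^{-1}$ in case (ii). Since $(2n)^{-12}>n^{-20}$, case (ii) matches Theorem 5.6.

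Case (i) applies to the HKM iteration of [16] run with $\beta=1$ and $\tau\ge2/n$. That iteration needs more than $(n-1)/2$ steps to halve the gap. On the same instance, Algorithm 1 needs $\mathcal O(\sqrt n)$ steps.

### 6.1 *The instance*

Exchanging the primal and dual problems exchanges the two HKM scalings. So in case (i) we take $P=S^{1/2}$.

We write $f\lesssim g$ if $f\le N^cg$ for an absolute constant $c$. Let $K=N^{c_0}$. The exponents hidden in $\lesssim$ will not depend on $c_0$, $\gamma$ or the iteration, and the absolute constant $c_0$ is fixed last, large enough.

Define $\rho_N=K^{-2}$ and, for $j=N,\dots,1$,
$$\sigma_j^2=\rho_j/K,\qquad\rho_{j-1}=\begin{cases}\sigma_j^2/K&\text{in case (i)},\\ \gamma^N\sigma_j^4&\text{in case (ii)}.\end{cases}\tag{7}$$
In both cases $\rho_{j-1}\le\sigma_j^2/K$.

In case (i), $\rho_0=K^{-2N-2}$. In case (ii),
$$2^N\le\log_2\rho_0^{-1}\le2^N(4\log_2K+N\log_2\gamma^{-1}).$$
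These are the sizes claimed in the theorem.

Let $e\in\mathbb R^N$ be the all-ones vector. The primal affine space consists of the matrices
$$X=\mathrm{diag}(\hat X,x_1,\dots,x_N),\qquad\hat X=\begin{pmatrix}1+2e^{\mathrm T}h&h^{\mathrm T}\\h&I\end{pmatrix},\qquad x_l=1-\sigma_lh_l,\qquad h\in\mathbb R^N .$$
The rows of $\hat X$ are indexed by $0,\dots,N$, with unit vectors $e_0,\dots,e_N$. Put $G=I-e_0e_0^{\mathrm T}$. The starting point and the cost matrix are
$$X^0=I,\qquad C=S^0=\mathrm{diag}(G+\rho_0e_0e_0^{\mathrm T},\,I).$$

By (10) below, the dual iterates keep the block form $S=\mathrm{diag}(\hat S,z_1,\dots,z_N)$. With $D_l=e_0(e_0+e_l)^{\mathrm T}+(e_0+e_l)e_0^{\mathrm T}$, feasible directions satisfy
$$\Delta\hat X=\sum_l\Delta h_lD_l,\qquad D_l\bullet\Delta\hat S=\sigma_l\Delta z_l\quad(1\le l\le N).\tag{8}$$

At a strictly feasible point, the Schur complement $a=N+1-\|h-e\|^2$ lies in $(0,N+1]$. Hence $\|h\|\lesssim1$ and $\|\hat X\|\lesssim1$. With $w=(1,-h^{\mathrm T})^{\mathrm T}$,
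$$\hat X^{-1}=G+a^{-1}ww^{\mathrm T},\qquad w^{\mathrm T}D_lw=2(1-h_l).\tag{9}$$

### 6.2 *Technical results*

For any $X,S\succ0$ there are dual bases $(u_i)$ and $(p_i)$ with
$$X=\sum_iu_iu_i^{\mathrm T},\qquad S=\sum_i\lambda_ip_ip_i^{\mathrm T}.$$
Then $P^2=\sum_i\lambda_i^\vartheta p_ip_i^{\mathrm T}$, where $\vartheta=1$ for HKM and $\vartheta=1/2$ for NT.

The equation $H_P(M)=0$ is equivalent to $P^2M+M^{\mathrm T}P^2=0$. Writing (1) in these bases therefore gives
$$\Delta S=\sum_{i,i'}\big(\omega_{ii'}r_{ii'}+\omega_{i'i}r_{i'i}-m_{ii'}\,p_i^{\mathrm T}\Delta Xp_{i'}\big)\,p_ip_{i'}^{\mathrm T},\tag{10}$$
where
$$r_{ii'}=p_i^{\mathrm T}R_cu_{i'},\qquad\omega_{ii'}=\frac{\lambda_i^\vartheta}{\lambda_i^\vartheta+\lambda_{i'}^\vartheta},\qquad m_{ii'}=\omega_{ii'}\lambda_{i'}+\omega_{i'i}\lambda_i .$$

Formula (10) can be applied block by block. Until the end of the proof of Theorem 6.1, the symbols $u_i,p_i,\lambda_i$ refer to the block $(\hat X,\hat S)$. They are indexed by $0\le i\le N$, with $\lambda_0$ the smallest eigenvalue.

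Call a strictly feasible point of the above block form *$\rho$-trapped* if
$$\|\hat S-G\|\le\rho,\qquad\sigma_l^2|h_l|\le\rho,\qquad|z_l-1|\le\sqrt\rho\qquad(1\le l\le N).$$

**LEMMA 6.2** *At a $\rho$-trapped point with $\rho\le K^{-2}$, the following hold.*

(i) *$\lambda_0\lesssim\rho$. The numbers $\lambda_i$ $(i\ge1)$, $x_l$, $z_l$ and $x_lz_l$ lie in $[3/4,5/4]$.*

(ii) *For $i,i'\ge1$, we have $\|p_i\|\lesssim1$ and $|p_i^{\mathrm T}D_lp_{i'}|\lesssim\rho$. For all $i\ge0$, we have $\|u_ip_i^{\mathrm T}\|\lesssim1$.*

(iii) *$\lambda_0\|p_0\|^2\lesssim\rho$, $\ \|p_0\|^2\lesssim1/a$ and $\|p_0p_0^{\mathrm T}-a^{-1}ww^{\mathrm T}\|\lesssim\rho$.*

*Proof* (i) Since $G\hat XG=G$, the matrix $\hat X^{1/2}G\hat X^{1/2}$ has the eigenvalues $0,1,\dots,1$. Weyl's inequality gives $\lambda_0\lesssim\rho$ and $|\lambda_i-1|\lesssim\rho$ for $i\ge1$. Also $|x_l-1|^2=\sigma_l^2|h_l|\cdot|h_l|\lesssim\rho$. The stated intervals follow for large $c_0$.

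(ii) For all $i$ we have $u_iu_i^{\mathrm T}\preceq\hat X$ and $\lambda_ip_ip_i^{\mathrm T}\preceq\hat S$. So $\|u_i\|\lesssim1$ for all $i$, and $\|p_i\|\lesssim1$ for $i\ge1$.

Since $\|\hat Se_0\|\le\rho$, we get $|e_0^{\mathrm T}p_i|=|e_0^{\mathrm T}\hat Su_i|/\lambda_i\lesssim\rho$ for $i\ge1$. By the form of $D_l$, this bounds $p_i^{\mathrm T}D_lp_{i'}$. The bound on $u_0p_0^{\mathrm T}$ follows from $\sum_iu_ip_i^{\mathrm T}=I$.

(iii) We have $\lambda_0(e_0^{\mathrm T}p_0)^2\le\hat S_{00}\le\rho$. The last $N$ rows of $\hat Xp_0=u_0$ give $\|p_0\|\lesssim|e_0^{\mathrm T}p_0|+1$. Hence $\lambda_0\|p_0\|^2\lesssim\rho$.

It follows that $\sum_{i\ge1}p_ip_i^{\mathrm T}$ differs from $\hat S$, and thus from $G$, by a matrix of norm $\lesssim\rho$. The other two bounds now follow from $\sum_{i\ge0}p_ip_i^{\mathrm T}=\hat X^{-1}$ and (9). ■

The next lemma says that a step can pass only one of the scales $\rho_j$.

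**LEMMA 6.3** *Let $1\le j\le N$, and let the current point be $\rho_{j-1}$-trapped. In case (ii), assume also that $a\ge\gamma^N$. Then every centring step ends at a $\rho_j$-trapped point.*

*Proof* Write $\rho=\rho_{j-1}$. For $i\ge1$ we have $\omega_{0i}\le2\lambda_0^\vartheta$. By Lemma 6.2(iii), it follows that $\omega_{0i}\|p_0\|^2\lesssim\rho$ for HKM and $\omega_{0i}\|p_0\|^2\lesssim\sqrt{\rho/a}$ for NT. In both cases (7) gives
$$\omega_{0i}\|p_0\|^2\lesssim\sigma_j^2 .\tag{11}$$
This is the only point at which the two scalings are treated differently.

Primal feasibility bounds $h$ at the end of the step and, for a second-order step, also at $\alpha=1/2$. Hence the predictor and the corrector each have $\|\Delta h\|\lesssim1$.

We claim that each of them has the form
$$\Delta\hat S=\kappa\,p_0p_0^{\mathrm T}+\sum_{i\ge1}r_ip_ip_i^{\mathrm T}+E,\qquad x_l\Delta z_l-\sigma_lz_l\Delta h_l=q_l,\tag{12}$$
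with
$$\|E\|\lesssim\sigma_j^2,\qquad|r_i|,\,|q_l|\lesssim|\kappa|+\sigma_j^2 .\tag{13}$$

*Consequences of (12) and (13).* We have $|h_j|\le\rho/\sigma_j^2\le1/K$. So (9) and Lemma 6.2(iii) give $p_0^{\mathrm T}D_jp_0\ge1/a$. Insert (12) in the $j$th dual equation of (8):
$$\kappa\,p_0^{\mathrm T}D_jp_0=\frac{z_j}{x_j}\sigma_j^2\Delta h_j+\frac{\sigma_jq_j}{x_j}-\sum_{i\ge1}r_i\,p_i^{\mathrm T}D_jp_i-D_j\bullet E .$$
Thus $|\kappa|/a\lesssim\sigma_j^2+(\sigma_j+\rho)|\kappa|$. Since $\sigma_j+\rho\le1/K$ and $a\le N+1$, the last term can be absorbed for large $c_0$. We obtain $|\kappa|/a\lesssim\sigma_j^2$, and hence
$$\|\Delta\hat S\|\lesssim\sigma_j^2,\qquad|q_l|\lesssim\sigma_j^2 .$$

Now use (8) and (12) for every $l$. They give
$$\sigma_l|\Delta z_l|\lesssim\sigma_j^2,\qquad\sigma_l^2|\Delta h_l|\lesssim\sigma_j^2,\qquad|\Delta z_l|\lesssim\sigma_l|\Delta h_l|+|q_l|\lesssim\sigma_j .\tag{14}$$
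The last bound uses $(\sigma_l|\Delta h_l|)^2=\sigma_l^2|\Delta h_l|\cdot|\Delta h_l|\lesssim\sigma_j^2$.

*The terms of (10) containing $\Delta X$.* Those with $i,i'\ge1$ have norm $\lesssim\rho$, by Lemma 6.2(ii). Those with exactly one zero index have norm $\lesssim(\omega_{0i}+\lambda_0)\|p_0\|^2\lesssim\sigma_j^2$, by (11). We put all these terms into $E$. The term with $i=i'=0$ is $p_0p_0^{\mathrm T}$ times a scalar of modulus $\lesssim\lambda_0\|p_0\|^2\lesssim\rho$.

*The predictor.* Here the matrix $(r_{ii'})$ is diagonal with entries $f(\lambda_i)$, and $q_l=f(x_lz_l)$. So (12) holds with $r_i=f(\lambda_i)$ and $|\kappa-f(\lambda_0)|\lesssim\rho$. The smallest eigenvalue of $XS$ is $\lambda_0$, so the centring condition gives (13).

*The corrector.* The terms of (10) containing $R_c$ are the matrices
$$-\,\omega_{ii'}\,p_ip_i^{\mathrm T}\,\Delta\hat X^a\Delta\hat S^a\,u_{i'}p_{i'}^{\mathrm T}$$
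and their transposes. For $i=i'=0$ this is a multiple of $p_0p_0^{\mathrm T}$, which we put into $\kappa$. In all other cases, Lemma 6.2(ii) and (11) bound its norm by $\lesssim\|\Delta\hat S^a\|\lesssim\sigma_j^2$.

Also $q_l=\sigma_l\Delta h_l^a\Delta z_l^a$, which has modulus $\lesssim\sigma_j^2$ by (14) for the predictor. So (12) and (13) hold with $r_i=0$. This proves the claim.

The step therefore changes $\hat S$ and each $\sigma_l^2h_l$ by $\lesssim\sigma_j^2$, and each $z_l$ by $\lesssim\sigma_j$. Since $\rho\le\sigma_j^2$ and $\rho_j=K\sigma_j^2$, the new point is $\rho_j$-trapped for large $c_0$. ■

*Proof of Theorem 6.1* The starting point is $\rho_0$-trapped. It has $\mu^0<1$, so it lies in $\mathcal N_1(\tau,1)$ by Proposition 3.1(ii).

In case (ii), the first $N$ iterates satisfy $X\succeq\gamma^NI$, and hence $a\ge\gamma^N$. By Lemma 6.3 and induction, the $j$th iterate is $\rho_j$-trapped for all $j\le N$.

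Lemma 6.2(i) then bounds the smallest eigenvalue by $1/K$, which is at most $n^{-20}$ for large $c_0$. It also gives $X\bullet S\ge3N/2>\frac12X^0\bullet S^0$. ■

### 6.3 *The rank of the right-hand side*

The right-hand sides in Step 1 have rank at most $k$. With smaller rank, the doubly logarithmic bound fails.

**PROPOSITION 6.4** *Let $1\le k<n$ and $0<\rho<1$. There is an SDP with a strictly feasible starting point at which $XS=\mathrm{diag}(\rho I_k,I)$, with the following property. After $j$ strictly feasible NT steps whose right-hand sides have fewer than $k$ positive eigenvalues, $\lambda_1\le2^j\rho$.*

*Proof* Let the primal affine space be $\{\mathrm{diag}(\xi I_k,I):\xi\in\mathbb R\}$, and start at $\xi=\rho$, $S=I$. The leading $k\times k$ block of every dual feasible $S$ has trace $k$. Hence $\lambda_1\le\xi$.

By (2), $X'\prec X'+S'=2V+R$. In the original variables this reads $X'\prec2X+\bar R$, where $\bar R$ is congruent to $R$. Some unit vector $u\in\mathbb R^k\times\{0\}$ has $u^{\mathrm T}\bar Ru\le0$. Therefore $\xi'<2\xi$. ■

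## 7. Conclusion

For every fixed radius $\beta\ge1$, a starting point in $\mathcal N_1(\tau,\beta)$ costs only an additive $\log_2\log_2(4/\delta)$ NT steps beyond the usual bound. At $\beta=1$, this term is sharp for centring steps that stop a fixed fraction short of the boundary. HKM centring steps can need exponentially more iterations.

These results have two limits. For $k\ge2$, the factor $\log\delta^{-1}$ is moved into a $k\times k$ problem rather than removed, so the saving is real only when $k$ is small compared with $n$. Also, Theorem 6.1 concerns the steps of Definition 4.1 and gives no lower bound for arbitrary right-hand sides or for radii below one.
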